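# Weakened fictitious play or PPAD-completeness: a dichotomy for families of games

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of finite games with a fixed number of players is called a family if it is closed under sums, positive multiples, the relabelling, deletion and duplication of actions, and payoff changes that leave incentives unaltered. We show that every family is of one of two kinds.

In the first kind, the players form an acyclic hierarchy of groups, each of which is a weighted zero-sum network or a weighted potential team facing mutually independent adversaries. A payoff-based weakened fictitious play, with player-dependent learning rates chosen from the family alone, then brings the expected time-averaged equilibrium gap below $\epsilon$ in a number of rounds polynomial in $1/\epsilon$ and the number of actions. It also converges almost surely to a Nash equilibrium in each game of the family that has finitely many equilibria.

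In every other family given by rational data, finding an equilibrium to inverse-polynomial accuracy is PPAD-complete. So, unless PPAD is tractable, this simple process is efficient on every such family on which any algorithm is efficient.

*JEL classification:* C72; D83

*Keywords:* Fictitious play; Actor–critic process; Team games; Network games; PPAD

## 1. Introduction

Since Brown (1951), the convergence of fictitious play has been established one class of games at a time, notably for zero-sum games (Robinson, 1951) and potential games (Monderer and Shapley, 1996b). Leslie and Collins (2006) showed that these results survive approximate best responses and general step sizes. They deduced that players who see only their own rewards can learn equilibrium in the same games, and asked which classes of games can be learned with so little information.

Further classes have been found, including certain stars (Sela, 1999), zero-sum networks (Ewerhart and Valkanova, 2020) and special mixtures of potential and harmonic games (Chen et al., 2022). Such results do not say when the list is complete. If time is unlimited, random search learns equilibrium in all generic games (Germano and Lugosi, 2007), so the substantial question is which classes can be learned in reasonable time.

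We answer this question for *families*: classes of $N$-player games, with $N$ fixed, that are closed under sums, positive multiples, substitution of actions and strategic equivalence. The answer has two building blocks: weighted zero-sum networks, and weighted potential teams whose adversaries do not interact with each other.

* If a family is assembled from these blocks by one-way influence, a payoff-based actor–critic process learns approximate equilibria in polynomial time. The process is a generalised weakened fictitious play, except that step sizes may differ between players, as in Borkar (1997) and Leslie and Collins (2003).
* In every other family given by rational data, computing an equilibrium to inverse-polynomial accuracy is PPAD-complete, even with the whole payoff table in hand.

Both building blocks are known to be computationally special. See Cai and Daskalakis (2011) for zero-sum networks, and Anagnostides et al. (2023) and Hollender et al. (2025) for teams with adversaries. Our main contribution is that there is no third block.

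The closest hardness results concern particular classes. Chen et al. (2009) treat two-player games. Cai and Daskalakis (2011) treat large networks of strictly competitive games, and networks with three teams. Bernasconi and Castiglioni (2026) and Bernasconi et al. (2026) treat min–max problems and two-team networks. A classification needs hardness in *every* remaining family, however small, with the players and the payoff ratios between them fixed in advance. For example, we obtain it for three players joined by weighted coordination games whose weights are inconsistent by any fixed rational amount, and for two teams of two players on a path. To our knowledge the classification is new.

Section 2 gives notation, Section 3 states the dichotomy and proves its combinatorial part, and Section 4 gives examples. Section 5 analyses the actor–critic process, and Section 6 proves hardness.

## 2. Preliminaries

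Fix $N$. Player $i$ has a finite action set $A^i$ and a reward function $r^i$, extended multilinearly to mixed strategies. Put $m=\sum_i|A^i|$. For a mixed profile $\sigma$, write

$$p^i(\sigma)=\big(r^i(a,\sigma^{-i})\big)_{a\in A^i},\qquad g^i(\sigma)=\max_a p^i_a(\sigma)-r^i(\sigma),\qquad g=\sum_i g^i .$$

We call $g$ the *equilibrium gap*, and $\sigma$ an *$\epsilon$-equilibrium* if $g(\sigma)\le\epsilon$. A profile is *$\epsilon$-well-supported* if every action used is within $\epsilon$ of optimal. For rewards in $[-1,1]$, an $\epsilon$-equilibrium yields a $C_N\sqrt\epsilon$-well-supported profile: move to a best response all mass on actions that lose more than $\sqrt\epsilon$.

**Definition 1.** A *family* is a non-empty class $\mathcal F$ of finite $N$-player games that is closed under:

(a) sums of games with the same action sets, and multiplication by positive scalars;

(b) substitution, that is, replacing $r$ by $r\circ(f^1,\dots,f^N)$ for arbitrary maps $f^i:B^i\to A^i$ from non-empty finite sets;

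(c) adding to $r^i$ a function of $a^{-i}$ alone.

Operation (b) covers relabelling, deleting and duplicating actions. Up to (c), examples include potential games, zero-sum games, games between fixed teams, and games on a fixed network in which each edge is required to be zero-sum, of common interest, or unrestricted.

Take players $i\ne j$, actions $a,a'$ of $i$, actions $b,b'$ of $j$, and fixed actions for the others. The corresponding *cross-difference* is

$$r(a,b)-r(a',b)-r(a,b')+r(a',b')\in\mathbb R^N .$$

The *link space* $L_{ij}\subset\mathbb R^2$ is spanned by the $(i,j)$-coordinates of all such vectors, over all games in $\mathcal F$. The family is *rational* if each link space is spanned by rational vectors.

**Lemma 2.** *Let $(s,t)\in L_{ij}$. For any action sets and any $K:A^i\times A^j\to\mathbb R$, the game with $r^i=sK$, $r^j=tK$ and all other rewards zero belongs to $\mathcal F$.*

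**Proof.** The sum of all relabellings of a game is constant. By (a)–(c), the family is therefore closed under negation, and its games on given action sets form a vector space. So we may assume that $(s,t)$ comes from one cross-difference and that $K$ is the indicator of one pair of actions.

Let $f^i$ send the distinguished action of $i$ to $a$ and all others to $a'$, and let $f_0^i\equiv a'$. Define $f^j,f_0^j$ similarly, and use constant maps for the other players. Then

$$r\circ(f^i,f^j)-r\circ(f^i_0,f^j)-r\circ(f^i,f_0^j)+r\circ(f_0^i,f_0^j)$$

equals $K$ times the cross-difference. The rewards of the other players can be removed by (c). □

A *box problem* consists of a field $h:[-1,1]^M\to\mathbb R^M$ and a tolerance $\eta>0$. A *solution* is a point $z$ such that

$$z_v=\operatorname{sign}h_v(z)\quad\text{whenever }|h_v(z)|>\eta .$$

The *size* of a box problem, or of a game with a required accuracy, is its description length plus its largest absolute coefficient plus the reciprocal of its tolerance. A class of problems is *hard* if it is PPAD-hard under reductions that are polynomial in this size.

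We use one hardness result from the literature. It restates the hardness of well-supported equilibria in two-action polymatrix games (Rubinstein, 2018; Deligkas et al., 2024).

**Theorem 3.** *Box problems with affine fields are hard.*

By rescaling, we may assume that the field is $F(z)=Az+c$, that the absolute values of all its coefficients sum to at most 1, and that the tolerance is $\epsilon\le1$.

## 3. The dichotomy

Say that $i$ *depends on* $j$ if some vector in $L_{ij}$ has a non-zero first coordinate. Otherwise the reward differences between actions of $i$ are unaffected by the play of $j$. The *blocks* of the family are the strongly connected components of this relation.

**Definition 4.** A block $S$ is

* a *zero-sum block* if there are $w_i>0$ such that $w_is+w_jt=0$ for all distinct $i,j\in S$ and $(s,t)\in L_{ij}$;
* a *team block* if there are $w_i\neq0$ such that $w_is=w_jt$ for all such $i,j,(s,t)$, and $L_{ij}=\{0\}$ whenever $w_i,w_j<0$.

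In a team block, the players with $w_i>0$ form the *team* and the others are *adversaries*. A single player is treated as a zero-sum block.

**Theorem 5.** *Let $\mathcal F$ be a family of $N$-player games, and consider its games with rewards in $[-1,1]$.*

(1) *Suppose every block is a zero-sum block or a team block. There is a constant $C$, depending only on $\mathcal F$, such that the strategies $\pi_n$ played by the process of Definition 8 satisfy*

$$\frac1T\sum_{n=1}^T\mathbb E\,g(\pi_n)\le Cm^C\,T^{-1/(20N)}\qquad\text{for all }T. \tag{1}$$

*If the game has finitely many Nash equilibria, $\pi_n$ converges almost surely to one of them.*

(2) *Suppose some block is of neither type, and $\mathcal F$ is rational. Then finding an $\epsilon$-equilibrium of a game in $\mathcal F$, given its payoff table and $1/\epsilon$ in unary, is PPAD-complete.*

The following consequence is immediate.

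**Corollary 6.** *Assume that PPAD is not solvable in randomised polynomial time. If any algorithm finds $\epsilon$-equilibria throughout a rational family in time polynomial in $m$ and $1/\epsilon$, then the conclusions of Theorem 5(1) hold for that family.*

The two parts of the theorem are joined by a description of the minimal obstructions. A *loop* is a sequence of players $i_0,\dots,i_\ell=i_0$ together with slopes $s_k$ such that $(1,s_k)\in L_{i_ki_{k-1}}$. It is *unbalanced* if $\prod_k|s_k|<1$.

Call a link *positive* if its space is spanned by $(1,1)$, and *negative* if it is spanned by $(1,-1)$. An *odd chain* is a walk consisting of a positive link, an odd number of negative links, and a positive link. Loops and chains may revisit players.

**Lemma 7.** *A block of neither type contains an unbalanced loop or, after multiplying each player's rewards by a fixed positive constant, an odd chain.*

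**Proof.** Suppose the block $S$ has no unbalanced loop. By strong connectivity, every $(1,s)\in L_{ij}$ with $i,j\in S$ occurs in a loop, so $s\neq0$. Each non-zero link space in $S$ is therefore a line other than the axes.

Reversing a loop inverts its slopes, so every loop has $\prod|s_k|=1$. Hence there are $v_i>0$ with $v_i=v_j|s|$ whenever $(1,s)\in L_{ij}$. After multiplying $r^i$ by $v_i$, every non-zero link in $S$ is positive or negative.

If no link is positive, $S$ is a zero-sum block. Otherwise let $P$ be the set of players on positive links. Every player is joined to $P$ by a possibly empty walk of negative links. If there is no odd chain, the parity of this walk depends only on the player. Give even players weight $1$ and odd players weight $-1$. Positive links join even players and negative links join players of opposite parity, so $S$ is a team block. □

Part (1) of Theorem 5 is proved in Section 5. For part (2), membership in PPAD is standard (Daskalakis et al., 2009), and Section 6 shows that each of the two obstructions implies hardness.

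## 4. Examples

### 4.1. Two players

If $L_{12}$ is zero or an axis, the blocks are single players. A line of negative or positive slope gives weighted zero-sum or weighted potential games. The only hard case is $L_{12}=\mathbb R^2$.

### 4.2. Weighted triangles

Join three players in pairs by games of the forms $(K_1,K_1)$, $(K_2,K_2)$ and $(K_3,sK_3)$, where $s>0$ is a fixed rational and the matrices are arbitrary. For $s=1$ these are potential games. For every $s\ne1$, one orientation of the triangle is an unbalanced loop and the family is PPAD-complete. The same transition occurs for $(K_1,-K_1)$, $(K_2,-K_2)$ and $(K_3,-sK_3)$.

### 4.3. Teams

A four-player path with link signs $(-,+,-)$ is a team block. The path with signs $(+,-,+)$ is an odd chain. Thus zero-sum games between two teams of two are PPAD-complete, even when the teams meet along a single edge. A three-player triangle with signs $(+,+,-)$ also contains an odd chain.

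### 4.4. Classes that are not families

Supermodular, ordinal potential and $2\times m$ games do not form families, and Theorem 5 does not classify them. We also make no claim that equal step sizes suffice in part (1), or that slow convergence is impossible in part (2).

## 5. An actor–critic process

Assume the hypothesis of Theorem 5(1), and fix a type for each block. Order the blocks so that each depends only on earlier ones. Split each team block into its team followed by its adversaries, if any. Number the resulting groups $1,2,\dots$, and let the *rank* $k_i\le N$ be the number of Player $i$'s group. Put

$$\theta=\frac1{20N},\qquad \tau_n=n^{-\theta},\qquad\alpha_n^i=n^{-1+2\theta k_i},\qquad\lambda_n=n^{-1/2},\qquad\mu_n=n^{-1/10}.$$

Thus $\alpha^i_n\le n^{-9/10}\le\tau_n^2$, and lowering the rank by one multiplies the step size by $\tau_n^2$. Let $B_\tau(p)$ be the Boltzmann distribution, with probabilities proportional to $e^{p_a/\tau}$.

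**Definition 8.** Start from any $\sigma_1$ and from $Q_0=0$. In round $n$, Player $i$ independently draws $a_n^i$ from

$$\pi_n^i=(1-\mu_n)\sigma_n^i+\mu_n\,\mathrm{unif}(A^i).$$

The player receives $R_n^i\in[-1,1]$, whose mean given the past and the action profile $a_n$ is $r^i(a_n)$, and sets

$$Q_n^i(a)=(1-\lambda_n)Q^i_{n-1}(a)+\lambda_n\frac{\mathbb I\{a_n^i=a\}R_n^i}{\pi_n^i(a)},$$

$$\sigma_{n+1}^i=(1-\alpha_n^i)\sigma_n^i+\alpha_n^i\xi_n^i,\qquad \xi^i_n=B_{\tau_n}(Q_n^i).$$

Apart from the schedules, a player uses only their own actions and rewards. In this section $O(\cdot)$ hides a factor $Cm^C$, with $C$ depending only on the family.

**Lemma 9.** *Let $\delta_n=\max_i\|Q_n^i-p^i(\sigma_n)\|_\infty$. Then $\mathbb E\delta_n=O(n^{-1/10})$, and almost surely $\delta_n=O(n^{-1/10})$ for all large $n$.*

**Proof.** The estimate $Q_n^i$ averages the observations from rounds $k\le n$ with weights $\omega_k=\lambda_k\prod_{k<j\le n}(1-\lambda_j)$. These sum to 1. They are non-decreasing in $k$, since $\sqrt{k-1}\ge\sqrt k-1$, so $\sum\omega_k^2\le n^{-1/2}$. The weight of $\{k\le n-j\}$ is at most $(1-\lambda_n)^j$, so $\sum\omega_k(n-k)\le\sqrt n$.

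Observation $k$ has conditional mean $p^i(\pi_k)$. Rounds $k\le n/2$ have total weight at most $2/\sqrt n$. For the other rounds,

$$\|\pi_k-\sigma_n\|=O\big(n^{-1/10}+(n-k)n^{-9/10}\big).$$

The weighted conditional means are therefore within $O(n^{-1/10})$ of $p^i(\sigma_n)$.

Each coordinate of the remainder is a sum of martingale differences bounded by $2mn^{1/10}\omega_k$, so its variance is at most $4m^2n^{-3/10}$. By Azuma's inequality, its modulus exceeds $mn^{-1/10}$ with probability at most $2\exp(-n^{1/10}/8)$. The Borel–Cantelli lemma completes the proof. □

In particular, $\xi_n^i$ is a $(\tau_n\log m+2\delta_n)$-best response to $\sigma_n$, so $\sigma_n$ is almost surely a weakened fictitious play with individual step sizes. Setting $e_n=\tau_n+\delta_n/\tau_n$, we have

$$\xi_n^i=B_{\tau_n}(p^i(\sigma_n))+O(e_n),\qquad \mathbb Ee_n=O(\tau_n),\qquad e_n\to0\ \text{ almost surely}. \tag{2}$$

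**Proof of Theorem 5(1).** Since $\pi_n-\sigma_n=O(\mu_n)$, it suffices to treat $\sigma_n$. We use the following consequence of summation by parts. If $V_n=O(1)$ and $\alpha_n$ is one of the actors' step sizes, then

$$\alpha_nu_n\le V_{n+1}-V_n+\alpha_nv_n\ \text{ for all }n\quad\Longrightarrow\quad\sum_{n\le T}u_n\le O(T^{1-2\theta})+\sum_{n\le T}v_n. \tag{3}$$

Fix a block $S$, and let $z_n$ denote the strategies of the earlier blocks.

*Step 1: zero-sum blocks.* Let $x_n=\sigma_n^S$, with step size $\alpha_n$. We use a smoothed gap of the kind studied by Hofbauer and Hopkins (2005):

$$U_\tau(x,z)=\sum_{i\in S}w_i\Big(\tau\log\sum_ae^{p_a^i/\tau}-x^i\cdot p^i\Big)\ \ge\ \sum_{i\in S}w_ig^i .$$

It is non-decreasing in $\tau$, with gradient $O(1)$ and Hessian $O(1/\tau)$. Its derivative in the direction $v^i=B_\tau(p^i)-x^i$, $i\in S$, is

$$\sum_{i\neq j\in S}w_i\,\partial_i\partial_jr^i[v^i,v^j]-\sum_{i\in S}w_iv^i\cdot p^i .$$

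The pair $(\partial_i\partial_jr^i[v^i,v^j],\partial_i\partial_jr^j[v^i,v^j])$ lies in $L_{ij}$, so the first sum vanishes. The second sum is $U_\tau+O(\tau)$.

Write $U_n=U_{\tau_n}(x_n,z_n)$. Since $z_{n+1}-z_n=O(\alpha_n\tau_n^2)$ and $\alpha_n\le\tau_n^2$, Taylor's theorem and (2) give

$$U_{n+1}\le(1-\alpha_n)U_n+O(\alpha_ne_n). \tag{4}$$

Hence $U_n\to0$ almost surely, and (3) gives the bound (1) for the gaps of this block.

*Step 2: team blocks.* Write $x_n$ for the team's strategies and $y_n$ for the adversaries'. Their step sizes are $\alpha_n$ and $\beta_n=\alpha_n/\tau_n^2$.

For each pure $z$, the rewards $w_ir^i$, $i\in S$, have equal cross-differences, so they admit an exact potential (Monderer and Shapley, 1996a). Normalise it to vanish at a fixed profile of $S$, and extend it multilinearly to $\Phi(x,y,z)=O(1)$. Cross-differences between adversaries vanish, so $\Phi$ is additive across adversaries and hence affine in $y$.

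With $H$ denoting entropy and $j$ running over the adversaries, put

$$W_\tau(x,z)=\min_y\Big\{\Phi(x,y,z)-\tau\sum_j|w_j|H(y^j)\Big\}.$$

The minimiser is $\bar y^j=B_\tau(p^j)$. The gradient of $W_\tau$ in $(x,z)$ is that of $\Phi$ at $\bar y$, its Hessian is $O(1/\tau)$, and $\partial_\tau W_\tau=O(1)$. Let $W_n$ and $\bar y_n$ be the values in round $n$, and let $d_n=\|y_n-\bar y_n\|$.

We have $\bar y_{n+1}-\bar y_n=O(\alpha_n/\tau_n)=O(\beta_n\tau_n)$. Therefore

$$d_{n+1}\le(1-\beta_n)d_n+O(\beta_ne_n). \tag{5}$$

So $d_n\to0$ almost surely, and $\sum_{n\le T}\mathbb Ed_n=O(T^{1-\theta})$ by (3). Each adversary has gap $O(d_n+\tau_n)$.

Let $G_n=\sum w_ig^i(\sigma_n)$, summed over the team. Then

$$\nabla_x\Phi(x_n,\bar y_n,z_n)\cdot(\xi_n-x_n)=G_n+O(e_n+d_n),$$

where $\xi_n$ is restricted to the team. Taylor's theorem, together with $\tau_n-\tau_{n+1}=O(\alpha_n\tau_n)$, gives

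$$W_{n+1}-W_n=\alpha_n\big(G_n+O(e_n+d_n)\big). \tag{6}$$

Applying (3) once more completes the proof of (1).

*Step 3: convergence.* Suppose the game has finitely many equilibria, and work on the event $e_n\to0$. By induction, assume that $z_n$ converges to an equilibrium $z^*$ of the earlier blocks. Every equilibrium of the game induced on $S$ by $z^*$ extends to an equilibrium of the whole game, by Nash's theorem applied to the later blocks. So the induced game has finitely many equilibria.

Steps tend to zero, so limit sets are connected. For a zero-sum block, convergence now follows from (4).

For a team block, let $E$ be the finite set of team components of equilibria, and let $W(x)=\min_y\Phi(x,y,z^*)$. Then $W_n=W(x_n)+o(1)$. The adversaries' gaps vanish. Hence, for each compact set disjoint from $E$, there is $c>0$ such that $G_n\ge2c$ whenever $x_n$ lies in that set and $n$ is large. At such times, (6) gives $W_{n+1}-W_n\ge c\alpha_n$.

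It follows that $W_n$ can cross a closed interval disjoint from $W(E)$ downwards only finitely often, so $W_n$ converges. If $x_n$ had a limit point outside $E$, each close visit would keep $x_n$ near that point while $\sum\alpha_n$ grew by a fixed amount. This would raise $W_n$ by a fixed amount infinitely often, which is impossible. Thus $x_n\to x^*\in E$.

Since $\Phi$ is affine in $y$, the set of $y$ for which $(x^*,y)$ is an equilibrium is convex. Being finite, it is a single point $y^*$. Consider the relative entropy

$$D_n=\sum_j|w_j|\,\mathrm{KL}(y^{*j}\,\|\,\bar y_n^j)=\frac{\Phi(x_n,y^*,z_n)-W_n}{\tau_n}-\sum_j|w_j|H(y^{*j}).$$

Because $(x^*,y^*)$ is an equilibrium, $\Phi(x_n,y^*,z_n)$ increases by at most $o(\alpha_n)$ per round. Also $\tau_{n+1}^{-1}-\tau_n^{-1}=o(\alpha_n/\tau_n)$. So (6) yields

$$D_{n+1}\le D_n+\frac{\alpha_n}{\tau_n}\big(o(1)-G_n\big).$$

Along any subsequence with $G_n\to0$ we have $y_n\to y^*$, hence $\bar y_n\to y^*$ and $D_n\to0$. So, for each $\delta>0$, $G_n$ is eventually bounded away from zero at the times when $D_n\ge\delta$. Since $\alpha_n/\tau_n\to0$ and $\sum\alpha_n/\tau_n=\infty$, we conclude that $D_n\to0$. Therefore $y_n\to y^*$. □

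## 6. Hard families

### 6.1. Frames

We first put the obstructions of Lemma 7 into standard form. Treat each position along the loop or chain as a separate *role*. Assign an arbitrary kernel $K_k$, a function of the actions of roles $k-1$ and $k$, to the link between them.

* **The ring.** Given an unbalanced loop, choose rational $J_k>0$ and $\kappa\in(0,1)$ with $|s_{k+1}|J_{k+1}\le\kappa J_k$, indices being taken modulo $\ell$. Let link $k$ pay $J_kK_k$ to role $k$ and $s_kJ_kK_k$ to role $k-1$. Up to a fixed positive factor, role $k$ receives
$$K_k+t_kK_{k+1},\qquad |t_k|\le\kappa .$$

* **The chain.** The roles are $0,\dots,2q+1$, with $q\ge1$. Role $k$ receives $\chi_k$ times the sum of its adjacent kernels, where
$$\chi_0=1,\qquad\chi_k=(-1)^{k-1}\ \ (1\le k\le2q),\qquad\chi_{2q+1}=-1 .$$

We call these two structures *frames*. By Lemma 2, any game on the frame gives a game in $\mathcal F$: a player with several roles chooses an action for each and receives the sum of their rewards, with the fixed factors restored. Players with no role have one action.

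The number of roles is constant, so this game has polynomial size. Linked roles belong to different players, so the marginals of a well-supported profile are well-supported in the frame game, up to a constant factor. Scaling rewards into $[-1,1]$ changes the accuracy polynomially. It therefore suffices to show that finding well-supported profiles is hard on each frame.

From now on, $O(\cdot)$ hides factors polynomial in the size of the instance being reduced. These factors never depend on parameters still to be chosen.

In a *box game* on a frame, each role controls any number of variables in $[-1,1]$, and each kernel is affine in the variables of either role when the other's are fixed. The field of a variable is the derivative of its role's reward. This defines a box problem.

A frame *spreads* if there is a constant $C$ with the following property. For every $n=2^D\ge2$, one can construct in polynomial time a frame game of polynomial size, with $n$ actions (*labels*) per role, in which every $\eta$-well-supported profile $(x_k)$ with $\eta\le n^{-C}$ satisfies

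$$|nx_k(\omega)-1|\le n^C\eta\qquad\text{for all roles }k\text{ and labels }\omega .$$

The next lemma is the usual way of letting one player represent many (Daskalakis et al., 2009; Chen et al., 2009). There, spreading is enforced by matching pennies, which our frames need not contain.

**Lemma 10.** *If a frame spreads and its box games are hard, then finding well-supported profiles of its finite games is hard.*

**Proof.** Take a box game with field $h$ and tolerance $\eta$, padded to $n=2^D$ variables per role. Give each role the actions $(\omega,b)$, where $\omega$ labels a variable and $b=\pm1$. Such an action sets variable $\omega$ to $nb$ and the role's other variables to zero. Evaluate the box kernels at these vectors, multiply by a small $\delta>0$, and add the spreading game on labels.

In a $\delta\eta$-well-supported profile, the label marginals are $O(\delta)$-well-supported in the spreading game. Each label therefore has probability $(1+O(\delta))/n$. Let $z_\omega$ be the conditional mean of $b$ given $\omega$. The reward of $(\omega,1)$ minus that of $(\omega,-1)$ is

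$$2\delta n\big(h_\omega(z)+O(\delta)\big).$$

For a small enough inverse-polynomial $\delta$, the wrong sign is never used when $|h_\omega(z)|>\eta$. So $z$ solves the box problem. □

### 6.2. Unbalanced loops

**Lemma 11.** *Box games on the ring are hard.*

**Proof.** Take $F$ and $\epsilon$ from Theorem 3. Fix a rational $\gamma>1$ with $\kappa\gamma<1$. Let $L$ be the least multiple of $\ell$ with $\gamma^L\ge1+\gamma/\epsilon$.

For each coordinate $v$, introduce variables $u_{v,1},\dots,u_{v,L}$, with $u_{v,j}$ in role $j$ modulo $\ell$. Write $z_v=u_{v,L}$. Add $(\gamma/\epsilon)u_{v,1}F_v(z)$ to $K_1$, and add $\gamma^ju_{v,j}u_{v,j-1}$ to $K_j$ for $2\le j\le L$. The fields are as follows.

| Variable | Main term | Bound on the remaining term |
|---|---|---|
| $u_{v,1}$ | $(\gamma/\epsilon)F_v(z)$ | $\kappa\gamma^2$ |
| $u_{v,j}$, $1<j<L$ | $\gamma^ju_{v,j-1}$ | $\kappa\gamma^{j+1}$ |
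| $u_{v,L}$ | $\gamma^Lu_{v,L-1}$ | $\gamma/\epsilon$ |

Use tolerance $1-\kappa\gamma$. If $|F_v(z)|>\epsilon$, then successively $u_{v,1},\dots,u_{v,L}$ all equal $\operatorname{sign}F_v(z)$. Thus $z$ solves the original problem. □

To spread the ring, we balance the probabilities one binary digit at a time. The key point is that a *constant* ratio between the stakes of successive digits suffices, which keeps the construction polynomial.

**Lemma 12.** *The ring spreads.*

**Proof.** Let the labels be $\omega\in\{\pm1\}^D$, and put $c=(1-\kappa)/4$ and $\rho=c^2/32$. Choose signs $\zeta_k$ with $\prod_k\zeta_k=-1$, and set

$$K_k(\omega,\omega')=\zeta_k\sum_{d=1}^D\rho^d2^{d-1}\,\mathbb I\{\omega_{<d}=\omega'_{<d}\}\,\omega_d\omega'_d .$$

Take an $\eta$-well-supported profile with $\eta\rho^{-D}\le c^2/2$. For a prefix $\nu$ of length $d-1$, define

$$m_k(\nu)=2^{d-1}x_k(\nu),\qquad z_k(\nu)=2^{d-1}\big(x_k(\nu,+)-x_k(\nu,-)\big),$$

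where $x_k(\nu)$ is the probability of the prefix. Then $m_k(\varnothing)=1$ and $m_k(\nu,\pm)=m_k(\nu)\pm z_k(\nu)$. Let $Z_d$ be the maximum of $|z_k(\nu)|$ over all roles and all prefixes of length $d-1$.

The reward of label $\omega$ to role $k$ is $\sum_d\rho^d\omega_dh_k(\omega_{<d})$, where

$$h_k=\zeta_kz_{k-1}+t_k\zeta_{k+1}z_{k+1}.$$

Comparing labels that first differ at digit $d$ shows that

$$|h_k(\nu)|>E_d:=2\sum_{j>d}\rho^{j-d}Z_j+\eta\rho^{-d}\quad\Longrightarrow\quad z_k(\nu)=m_k(\nu)\operatorname{sign}h_k(\nu). \tag{7}$$

We prove by induction that $Y_d:=Z_1+\dots+Z_d\le c$ and $4cZ_d\le E_d$. Assume these statements below level $d$, with $Y_0=0$. Then $|m_k(\nu)-1|\le c$ for prefixes of length $d-1$. Hence $Z_j\le2^{j-d+1}$ for $j\ge d$, and

$$E_d\le16\rho+c^2/2<2c .$$

Suppose $|h_k(\nu)|>E_d$ for some $k$. Then $|z_k(\nu)|\ge1-c$ by (7). So $h_{k+1}(\nu)$ has the sign of $\zeta_{k+1}z_k(\nu)$, and modulus at least $(1-c)-\kappa(1+c)\ge2c$. Applying (7) all round the ring reverses the sign of $z_k(\nu)$, a contradiction.

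Thus $|h_k(\nu)|\le E_d$ for all $k$ and $\nu$. This gives $Z_d\le\kappa Z_d+E_d$, that is, $4cZ_d\le E_d$. Summing over levels up to $d$,

$$4cY_d\le4\rho Y_d+4\sum_{j>d}\rho^{j-d}Z_j+2\eta\rho^{-D}\le4\rho Y_d+2c^2 .$$

Hence $Y_d\le c$, which completes the induction.

At $d=D$ the sum over $j>d$ is empty, and we obtain $Y_D\le\eta\rho^{-D}/c$. This bounds $|nx_k(\omega)-1|$, and $\rho^{-D}$ is a fixed power of $n$. □

### 6.3. Odd chains

**Lemma 13.** *The chain spreads.*

**Proof.** On each link use the kernel $n\,\mathbb I\{\omega=\omega'\}-1$, multiplied by $1/(2n)$ on the two end links. Take an $\eta$-well-supported profile. Let $f_k=nx_k-1$ for the inner roles $1\le k\le2q$, and $f_k=(nx_k-1)/(2n)$ for the two end roles. The reward vectors are

$$h_k=\chi_k(f_{k-1}+f_{k+1})\ \ (1\le k\le 2q),\qquad h_0=\frac{f_1}{2n},\qquad h_{2q+1}=-\frac{f_{2q}}{2n}.$$

They have mean zero, so $\|h_k\|_\infty\le n\max h_k$. Let $\langle\cdot,\cdot\rangle$ be the inner product averaged over labels.

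Define $f^*$ by $f_0^*=f_0$, $f^*_{2q+1}=f_{2q+1}$ and $f^*_{k+1}=-f^*_{k-1}$. Each $f_k^*$ has mean zero and entries in $[-\frac12,\frac12]$. Since the inner signs $\chi_k$ alternate,

$$\sum_{k=1}^{2q}\langle h_k,f_k-f_k^*\rangle=0. \tag{8}$$

Consequently

$$\frac12\sum_{k=1}^{2q}\max h_k\le\sum_{k=1}^{2q}\langle\max h_k-h_k,1+f_k^*\rangle=\sum_{k=1}^{2q}\big(\max h_k-x_k\cdot h_k\big)\le2q\eta .$$

Thus the inner $h_k$ are $O(\eta)$, and so $f=f^*+O(\eta)$. In particular,

$$f_1=(-1)^qf_{2q+1}+O(\eta),\qquad f_{2q}=(-1)^qf_0+O(\eta).$$

The expected rewards of the end roles are $\langle f_1,f_0\rangle$ and $-\langle f_{2q},f_{2q+1}\rangle$, which sum to $O(\eta)$. Hence $\max h_0+\max h_{2q+1}=O(\eta)$. It follows that $f_1$ and $f_{2q}$ are $O(\eta)$, then that $f_0$ and $f_{2q+1}$ are, and finally that every $f_k$ is. □

The *min–max problem* for a function $f(x,y)$ on a cube is the box problem with field $(\nabla_xf,-\nabla_yf)$.

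No novelty is claimed for the next statement, which is due to Bernasconi et al. (2026). The construction in its first step follows Bernasconi and Castiglioni (2026), and the idea of transmitting derivatives through quadratic gadgets appears in Fearnley et al. (2024). The two 2026 preprints are cited from memory, so we give a full proof.

**Proposition 14.** *Min–max problems for quadratic polynomials are hard.*

**Proof.** *Step 1: a smooth objective.* Take $F(z)=Az+c$ on $[-1,1]^M$ and $\epsilon$ from Theorem 3. In the Euclidean norm, $|F|\le1$ and $\|A\|\le1$. Let $\psi$ equal $0$ on $(-\infty,0]$, $10t^3-15t^4+6t^5$ on $[0,1]$, and $1$ on $[1,\infty)$. It is $C^2$, with $0\le\psi'\le2$.

Put $\delta=\epsilon^2/(96M)$. For $v\le M$ and integers $|j|\le I$, introduce vectors $x_{vj},y_{vj}\in[-1,1]^M$, and write $d_{vj}=x_{vj}-y_{vj}$. Define

$$D_v=\sum_j|d_{vj}|^2,\qquad z_v=2\psi(D_v-5M)-1,\qquad s_v=\psi\big(F_v(z)/\epsilon\big),$$

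$$H_v=\sum_jF(x_{vj})\cdot d_{vj},\qquad f=\sum_vs_vH_v+\sum_{v,j}j\delta\,|d_{vj}|^2 .$$

Consider a solution with tolerance $\eta$. Put

$$\Lambda_v=\sum_{v'}H_{v'}\frac{\partial s_{v'}}{\partial D_v},\qquad\rho_{vj}=j\delta+\Lambda_v,$$

so that $|\Lambda_v|\le(8/\epsilon)\max_{v'}|H_{v'}|$. Suppressing indices, the field of $y$ is $p=sF(x)+2\rho d$, and the field of $x$ is $p+sA^{\mathsf T}d$.

Let $\eta'=2M\eta$. Testing the direction from $y$ to $x$ gives $p\cdot d\le\eta'$. Testing the direction from $x$ to $y$ gives $(p+sA^{\mathsf T}d)\cdot d\ge-\eta'$. Hence

$$2|\rho|\,|d|^2\le3\sqrt M\,s|d|+\eta' .$$

For each $v$, at most one $j$ has $|\rho_{vj}|<\delta/2$. For all other $j$,

$$|d_{vj}|\le\frac{3\sqrt M\,s_v}{2|\rho_{vj}|}+\sqrt{\eta'/\delta}. \tag{9}$$

Given $I$, choose $\eta\le\epsilon/4$ with $(2I+1)\sqrt{\eta'/\delta}\le1$. The $\rho_{vj}$ have spacing $\delta$, so summing (9) bounds $|H_v|$ by an absolute constant times $\sqrt M\,\delta^{-1}\log I$. We can therefore choose a polynomial $I$ for which $|\Lambda_v|\le I\delta-1$ at every solution.

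If some $y_{vj}$ solves the original problem we are done, so suppose none does.

* If $F_v(z)<-\epsilon$, then $s_v=0$. By (9), $D_v\le4M+1$, so $z_v=-1$.
* If $F_v(z)>\epsilon$, then $s_v=1$. At least $1/\delta$ indices $j$ have $|\rho_{vj}|\le1$. For each of them $|d_{vj}|>\epsilon/4$, since otherwise $|p-F(y_{vj})|\le3\epsilon/4$ and $y_{vj}$ would be a solution. Thus $D_v\ge6M$ and $z_v=1$.

So $z$ solves the original problem.

*Step 2: removing the non-linear gates.* Products can be expressed through squares. So $f$ is computed by a circuit of depth four whose gates apply $t^2$ or $\psi$ to affine combinations of variables and earlier gates. We show that, for an objective of the form "quadratic plus circuit of bounded depth", the depth can be reduced by one at polynomial cost. Four applications then finish the proof.

Write $X$ for all the current variables, and

$$f(X)=G\big(X,\phi_1(l_1(X)),\dots,\phi_J(l_J(X))\big),$$

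where the $l_j$ are affine and the $\phi_j$ are the first-layer gates. Let $L$ be an integer with $|l_j|\le L-1$ on the cube. For a large integer $B$, let $(t_k)$ be the grid of mesh $B^{-2}$ in $[-L,L]$.

Introduce maximising variables $u_{jk}$ and minimising variables $v_{jk}$ in $[0,1]$; an affine change of variables moves them to $[-1,1]$. Set

$$\hat\phi_j=\phi_j(-L)+B^{-2}\sum_k\phi_j'(t_k)u_{jk},$$

$$\tilde f=G(X,\hat\phi)+B^{-1}\sum_{j,k}(u_{jk}-v_{jk})\big(l_j(X)-t_k\big).$$

The $\hat\phi_j$ are affine in the new variables, so the depth has fallen by one. They are $O(1)$ uniformly in $B$, as are the first two derivatives of $G$ on the relevant domain.

Take a solution with tolerance $B^{-3}$. Put $\lambda_j=\partial G/\partial\hat\phi_j$ and $t_j^*=l_j+\lambda_j\phi_j'(l_j)/B$. The field of $u_{jk}$ is

$$B^{-2}\big[B(l_j-t_k)+\lambda_j\phi_j'(t_k)\big]=B^{-2}\big[B(t_j^*-t_k)+O(|t_j^*-t_k|+B^{-1})\big].$$

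Once $B$ exceeds a polynomial, $u_{jk}=\mathbb I\{t_k<t_j^*\}$ for all but $O(1)$ indices $k$. Similarly, $v_{jk}=\mathbb I\{t_k<l_j\}$ for all but $O(1)$ indices. Therefore

$$\hat\phi_j=\phi_j(l_j)+O(B^{-1}),\qquad B^{-1}\sum_k(u_{jk}-v_{jk})=\lambda_j\phi_j'(l_j)+O(B^{-1}).$$

By the chain rule, $\nabla_X\tilde f=\nabla f(X)+O(B^{-1})$. For a large enough polynomial $B$, the point $X$ solves the previous problem. □

**Lemma 15.** *Box games on the chain are hard.*

**Proof.** Take a quadratic $f(x,y)$. Give the variables $x$ to role 1 and the variables $y$ to role $2q$. These roles have signs $+1$ and $-1$. It suffices to construct kernels whose sum has gradient in $(x,y)$ equal to $\nabla f+O(\gamma)$ at every solution with tolerance $\gamma^2$, where $1/\gamma$ is a large integer.

The polynomial $f$ is a sum of terms of three kinds, each of which we treat with its own auxiliary variables.

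*Affine terms.* These are put directly into an adjacent kernel.

*Terms $\pm c\,l^2/2$,* where $c>0$ and $l$ is a linear form in $x$ alone or in $y$ alone, with $|l|\le2$. Each of the roles $1$ and $2q$ has a neighbour of either sign. Give the neighbour of sign $\pm$ variables $u_k$, for $|k|\le3/\gamma$, and add the kernel

$$\frac{c\gamma}2\sum_ku_k(l-k\gamma).$$

At a solution, $u_k=\pm\operatorname{sign}(l-k\gamma)$ unless $|l-k\gamma|\le2\gamma/c$. The derivative of this kernel with respect to $l$ is therefore $\pm cl+O(\gamma)$.

*Terms $c\,x_ay_b$.* If $q=1$ these are already permitted. Otherwise introduce a variable $u_k$ in each role $2\le k\le2q-1$, and write $u_1=x_a/2$ and $u_{2q}=y_b/2$. Add the kernels $c'u_ku_{k+1}$ for $1\le k<2q$, where $c'=4(-1)^{q-1}c$. The new variables have fields $h_k=\chi_kc'(u_{k-1}+u_{k+1})$.

Let $u^*$ have the same end values as $u$ and satisfy $u^*_{k+1}=-u^*_{k-1}$, so that $|u_k^*|\le\frac12$. As in (8),

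$$\sum_{k=2}^{2q-1}h_k(u_k-u_k^*)=0 .$$

At a solution $h_ku_k\ge|h_k|-2\gamma^2$, so every $h_k$ is $O(\gamma^2)$. Hence $c'(u_k-u_k^*)=O(\gamma^2)$. The derivatives of the added kernels with respect to $x_a$ and $y_b$ are

$$c'u_2/2=cy_b+O(\gamma^2),\qquad c'u_{2q-1}/2=cx_a+O(\gamma^2).$$

Summing over the terms of $f$ and applying Proposition 14 proves the lemma. □

**Proof of Theorem 5(2).** By Lemma 7 and Section 6.1, the family contains all games on a ring or on a chain. By Lemmas 11–13 and 15, that frame spreads and its box games are hard. Lemma 10 makes its well-supported profiles hard to find, and the conversion in Section 2 gives the same conclusion for $\epsilon$-equilibria. □
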